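# Uniqueness and multiplicity of equilibria in a mean field game with free final time and all-to-all velocity alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether equilibrium determines the order in which agents leave in the mean field game with free final time of Mazanti, Pfeiffer, and Sadeghi Arjmand. We treat a quadratic kinetic cost, a linear cost of time, a point target in a large convex domain, and a Cucker–Smale interaction with constant kernel and strength $\lambda>0$. A change of clock reduces this model exactly to a game of timing. For even initial distributions under which distance and direction to the target are independent, we compute a threshold $\lambda_*$ such that the equilibrium is unique if $\lambda\le\lambda_*$, while there are infinitely many equilibria, even up to symmetries, if $\lambda>\lambda_*$. The threshold equals $1$ for a uniformly filled ball centered at the target, and it vanishes for some densities lying in every $L^p$ with $p<\infty$. Without symmetry, we prove uniqueness for bounded densities and small $\lambda$. We also prove that a finitely supported distribution not carried by a half-line from the target has a continuum of equilibria for every $\lambda>0$.

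## 1 Introduction

Mean field games (MFGs), which originate in the works of Lasry and Lions [12] and of Huang, Malhamé, and Caines [10], describe crowds whose members anticipate each other's motion. Santambrogio and Shim [16] proposed a variational MFG, inspired by the Cucker–Smale model [7], in which agents pay for differences between their velocities over a fixed time interval. Mazanti, Pfeiffer, and Sadeghi Arjmand [13] extended it to agents who choose when to reach a target, and who stop interacting at that moment. They proved that equilibria exist and are exactly the critical points of a potential $\mathcal J$. This potential is not convex, and they left open the problem of finding conditions for uniqueness.

We consider the instance of their model in which the target is the origin and the kernel is constant. An agent facing a distribution $Q$ of trajectories then minimizes

$$
F(\gamma,Q)=\frac12\int_0^{\infty}|\dot\gamma|^2\,dt+\frac{\tau(\gamma)}2+\frac\lambda2\int\!\!\int_0^{\tau(\gamma)\wedge\tau(\tilde\gamma)}|\dot\gamma-\dot{\tilde\gamma}|^2\,dt\,dQ(\tilde\gamma),\tag{1.1}
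$$

where $\tau$ is the arrival time at the origin. Two agents coming from different directions both pay until one of them leaves. Each would like the other to hurry, much as in a war of attrition [9]. This suggests a question that has no counterpart when the final time is fixed: *does equilibrium determine who leaves first?*

The answer depends on the product of $\lambda$ and the concentration of the initial distribution $m_0$. Assuming that $m_0$ is carried by a punctured ball $B_R\setminus\{0\}$ and that the domain is convex and contains $B_{2R}$, we prove the following.

1. If $m_0$ has a density $\rho$ and $\lambda R^d\|\rho\|_\infty$ is below a dimensional constant, the equilibrium is unique (Theorem 4.1).
2. Suppose that $m_0$ is even and that $|x|$ and $x/|x|$ are independent under $m_0$. Let $M\in(0,\infty]$ be the supremum of the density of $\log|x|$, and let $\kappa$ be the largest eigenvalue of the covariance of $x/|x|$. The equilibrium is unique **if and only if** $\lambda\kappa M\le1$. Otherwise, infinitely many equilibria accumulate at an explicit symmetric one (Theorems 4.4 and 4.7). This covers all radial distributions, and all even distributions on the line.
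3. If $m_0$ is finitely supported and is not carried by a half-line from the origin, then, for every $\lambda>0$, the values of $\mathcal J$ at equilibria fill a nondegenerate interval starting at $\min\mathcal J$ (Theorem 4.9).

To our knowledge, these are the first uniqueness and multiplicity results for the model of [13]. In particular, no smallness condition on $\lambda$ alone ensures uniqueness.

The closest earlier phenomenon we know of is in Nutz's MFG of optimal stopping [14, Section 4], where uniqueness is also governed by the product of an interaction strength and a density. There, agents have no trajectory to choose, departures encourage further departures, and equilibria solve a scalar equation at each time separately. Here, exit times are coupled through whole trajectories. A deterministic MFG of controls with absorption, for exhaustible resources, is solved in [8]. For fixed horizons, examples of non-uniqueness and symmetry breaking appear in [1, 3, 15], oscillating solutions are obtained by bifurcation in [5], and a symmetric multidimensional example with infinitely many equilibria is given in [4].

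Our proofs rely on a change of clock that eliminates the trajectories. Uniqueness up to the exact threshold follows from an inequality on lower envelopes of parabolas (Lemma 4.3), combined with the time inversion familiar from Brownian motion. For multiplicity we use the idea behind Clark's theorem [6] and its refinement by Kajikiya [11], which produces critical points converging to the trivial one. Our functional is only known to be lower semicontinuous on a set of measures, so we give that argument in full. Nonconstant kernels and general targets are not treated.

Section 2 states the model. Section 3 introduces a game of exit times and proves that it is equivalent to the MFG. Section 4 contains the main results, and Section 5 gives examples.

**Notation.** The closed ball of $\mathbb R^d$ with center $0$ and radius $R$ is $B_R$. Spaces $\mathcal P(X)$ of Borel probability measures carry the topology of weak convergence, and $\operatorname{dist}$ is the Lévy–Prokhorov distance. The space $\Gamma=\mathcal C(\mathbb R_+;\overline\Omega)$ carries the topology of locally uniform convergence. We write $u(s-)$ for a left limit.

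## 2 Mean field game model with all-to-all alignment

We fix $\lambda>0$ and $R>0$, and we assume the following throughout the paper.

**(H1)** $\Omega\subset\mathbb R^d$ is open, bounded, convex, and contains $B_{2R}$.

**(H2)** $m_0$ is a probability measure concentrated on $B_R\setminus\{0\}$.

For $\gamma,\tilde\gamma\in\Gamma$, let $\tau(\gamma)=\inf\{t\ge0\mid\gamma(t)=0\}$ and

$$
L(\gamma)=\frac12\int_0^\infty|\dot\gamma|^2dt+\frac{\tau(\gamma)}2,\qquad H(\gamma,\tilde\gamma)=\frac\lambda2\int_0^{\tau(\gamma)\wedge\tau(\tilde\gamma)}|\dot\gamma-\dot{\tilde\gamma}|^2dt,
$$

with the value $+\infty$ for curves that are not locally absolutely continuous. Write $\mathcal H(Q,\tilde Q)=\iint H\,dQ\,d\tilde Q$. The cost (1.1) and the potential of [13] are

$$
F(\gamma,Q)=L(\gamma)+\mathcal H(\delta_\gamma,Q),\qquad \mathcal J(Q)=2\int L\,dQ+\mathcal H(Q,Q).
$$

Let $\mathcal P_{m_0}(\Gamma)$ be the set of $Q\in\mathcal P(\Gamma)$ under which $\gamma(0)$ has law $m_0$. Minima of $\mathcal J$ are always taken over this set.

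**Definition 2.1.** A measure $Q\in\mathcal P_{m_0}(\Gamma)$ is an *equilibrium* if $\mathcal J(Q)<\infty$ and $Q$-almost every $\gamma$ minimizes $F(\cdot,Q)$ among curves starting at $\gamma(0)$.

This agrees with the definition in [13]. Our data correspond there to $\Xi=\{0\}$, $\ell=|p|^2/2$, $\Psi(t)=t/2$, and $h=\lambda|p-\tilde p|^2/2$, and they satisfy all eight hypotheses made on the MFG in that reference.

The exact threshold requires one more assumption.

**(H3)** $m_0$ is the law of $a\omega$, where $a\in(0,R]$ and $\omega\in\mathbb S^{d-1}$ are independent with laws $\mu$ and $\nu$, and $\nu$ is invariant under $\omega\mapsto-\omega$.

Under (H3), let $M$ be the least constant such that $\mu\le M\,da/a$, with $M=+\infty$ if there is none. Let $\kappa\in[1/d,1]$ be the largest eigenvalue of $\int\omega\otimes\omega\,d\nu$, and set

$$
\lambda_*=\frac1{\kappa M}\in[0,+\infty).
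$$

## 3 A non-atomic game of exit times

In the game of this section, an agent starting at $x$ chooses only a number $s>0$, which will be their exit time on a suitable clock. A *plan* is a measure $\pi\in\mathcal P(B_R\times(0,\infty))$ with first marginal $m_0$ such that $\int(|x|^2/s+s)\,d\pi<\infty$. The set of plans is $\Pi$, and we write $n_\pi(\sigma)=\pi(s>\sigma)$.

Let $\mathcal Y$ be the Hilbert space of locally absolutely continuous $y\colon\mathbb R_+\to\mathbb R^d$ with $y(0)=0$ and $\|y\|^2=\int_0^\infty|y'|^2<\infty$. Its elements satisfy $|y(s)|^2\le s\|y\|^2$. We define

$$
E(y,\pi)=\frac{\|y\|^2}{2\lambda}+\int\Big(\frac{|x-y(s)|^2}{2s}+\frac s2\Big)d\pi+\frac\lambda2\int_0^\infty n_\pi^2,\qquad K(\pi)=\min_{y\in\mathcal Y}E(y,\pi).
$$

### 3.1 First properties

**Lemma 3.1.** *For $\pi\in\Pi$, the function $E(\cdot,\pi)$ has a unique minimizer $y_\pi$, characterized in $\mathcal Y$ by*

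$$
y_\pi'(\sigma)=\lambda\int_{\{s>\sigma\}}\frac{x-y_\pi(s)}s\,d\pi\quad\text{for a.e. }\sigma>0.\tag{3.1}
$$

*Moreover, $|y_\pi|\le R$ and, for a constant $C_\lambda$ depending only on $\lambda$,*

$$
\|y_\pi\|^2+\int\Big(\frac{|x|^2}s+s\Big)d\pi\le C_\lambda K(\pi).\tag{3.2}
$$

*Proof.* The function $E(\cdot,\pi)$ is quadratic, continuous, and strongly convex, and (3.1) is its Euler equation by Fubini's theorem. Composing $y$ with the projection onto $B_R$ does not increase $E$, so $|y_\pi|\le R$. Finally, (3.2) follows from $|x|^2/s\le2|x-y(s)|^2/s+2\|y\|^2$. ∎

We attach the following quantities to a plan, omitting the index $\pi$ when no confusion is possible:

$$
p(x,s)=\frac{x-y(s)}s,\qquad u(\sigma)=\lambda\int_{\{s>\sigma\}}p\,d\pi,\qquad S(\sigma)=\int_{\{s>\sigma\}}|p|^2d\pi,\qquad A=1+\lambda n,
$$

$$
\Theta=S+\frac{|u|^2}\lambda-nA,\qquad b=A+\frac{\lambda S+|u|^2}A=1+2\lambda n+\frac{\lambda\Theta}A.\tag{3.3}
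$$

Thus $u=y'$ almost everywhere. Since $|p|\le2R/s$, these functions of $\sigma$ are right-continuous and locally of bounded variation on $(0,\infty)$. The function $b-1$ is nonnegative and integrable. The cost in the game of exit times is

$$
f_\pi(x,s)=\frac{|x-y(s)|^2}{2s}+\frac12\int_0^sb,\qquad\text{so that}\qquad 2\,\partial_sf_\pi=b-|p|^2-2p\cdot u\quad\text{a.e.}\tag{3.4}
$$

**Definition 3.2.** A plan $\pi$ is an *equilibrium plan* if, for $\pi$-almost every $(x,s)$, the number $s$ minimizes $f_\pi(x,\cdot)$ on $(0,\infty)$.

Taking one-sided derivatives, we see that an equilibrium plan satisfies, almost everywhere,

$$
|p|^2+2p\cdot u(s)\le b(s),\qquad |p|^2+2p\cdot u(s-)\ge b(s-).\tag{3.5}
$$

To recover trajectories from a plan, let $t_\pi(\sigma)=\int_0^\sigma A$ and define $\gamma_{x,s}$ by

$$
\gamma_{x,s}(t_\pi(\sigma))=x-y(\sigma)-\sigma p(x,s)\quad\text{for }\sigma\le s,
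$$

with $\gamma_{x,s}=0$ afterwards. The right-hand side equals $(1-\frac\sigma s)x+\frac\sigma sy(s)-y(\sigma)$, which lies in $B_{2R}$. Hence $\gamma_{x,s}\in\Gamma$. Let $Q_\pi$ be the image of $\pi$ under $(x,s)\mapsto\gamma_{x,s}$.

**Lemma 3.3.** *The sublevel sets of $K$ are compact. If $\pi_k\to\pi$ in a sublevel set, then $y_{\pi_k}\to y_\pi$ locally uniformly, the functions $n$, $u$, $S$ converge at every $\sigma>0$ with $\pi(s=\sigma)=0$, and $Q_{\pi_k}\to Q_\pi$.*

*Proof.* On a sublevel set, (3.2) gives $\pi(s>T)\le C/T$ and $\pi(s<\varepsilon)\le m_0(B_\eta)+C\varepsilon/\eta^2$. The set is therefore tight, by (H2).

Let $\pi_k$ belong to this set and converge to a measure $\pi$. Then $\pi\in\Pi$ by (3.2). Along a subsequence, $y_{\pi_k}\to y$ weakly in $\mathcal Y$ and locally uniformly. Each term of $E$ is lower semicontinuous along this subsequence, so $\pi$ lies in the same sublevel set.

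On $\{s>\sigma\}$, the integrands defining $u$ and $S$ are uniformly bounded and converge locally uniformly. We can thus pass to the limit in these integrals when $\pi(s=\sigma)=0$. In particular $y$ satisfies (3.1), so $y=y_\pi$ and the whole sequence converges.

Finally, $t_{\pi_k}\to t_\pi$ locally uniformly. Hence the maps $(x,s)\mapsto\gamma_{x,s}$ converge uniformly on compact sets, and $Q_{\pi_k}\to Q_\pi$. ∎

### 3.2 Equivalence with the mean field game

**Proposition 3.4.** *The map $\pi\mapsto Q_\pi$ is a bijection from equilibrium plans onto equilibria, and $\mathcal J(Q_\pi)=2K(\pi)$ for every equilibrium plan. Moreover, $\inf\mathcal J\ge2\inf K$.*

*Proof. Step 1: change of clock.* Let $Q\in\mathcal P_{m_0}(\Gamma)$ with $\mathcal J(Q)<\infty$. Motion after $\tau$ strictly increases $L$ and does not affect $H$, so we only consider curves that are stopped at $\tau$.

Let $t(\sigma)$ be the inverse of the bi-Lipschitz map $t\mapsto\int_0^t(1+\lambda Q(\tau>t'))^{-1}dt'$. Define $s(\gamma)$ by $t(s(\gamma))=\tau(\gamma)$, and let $\pi^Q$ be the law of $(\gamma(0),s(\gamma))$. This is a plan, and $t=t_{\pi^Q}$. With $n=n_{\pi^Q}$ and $A=1+\lambda n$, set

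$$
w_\gamma(\sigma)=-\frac d{d\sigma}\gamma(t(\sigma)),\qquad U=\frac\lambda A\int_{\{s>\sigma\}}w\,dQ,\qquad \Sigma=\int_{\{s>\sigma\}}|w|^2dQ.
$$

Expanding the square in $H$ and using $dt=A\,d\sigma$, we obtain

$$
F(\gamma,Q)=\frac12\int_0^{s(\gamma)}\big(|w_\gamma-U|^2+\beta\big)d\sigma,\qquad\beta=A+\frac{\lambda\Sigma}A-|U|^2,\tag{3.6}
$$

$$
\mathcal J(Q)=\int_0^\infty\Big(\Sigma-\frac{A|U|^2}\lambda+nA\Big)=\int\!\!\int_0^{s}|w-U|^2d\sigma\,dQ+\int_0^\infty\Big(\frac{|U|^2}\lambda+nA\Big).\tag{3.7}
$$

The Cauchy–Schwarz inequality gives $\beta\ge A>0$. Since $\int_0^sw=\gamma(0)$, Jensen's inequality in (3.7) gives $\mathcal J(Q)\ge2E(\int_0^{\cdot}U,\pi^Q)\ge2K(\pi^Q)$. This proves the last assertion.

Suppose now that $w=p+u$ on $(0,s)$ for $Q$-almost every curve, where $p$ and $u$ are those of $\pi^Q$. Then

$$
U=\frac\lambda A\Big(\frac u\lambda+nu\Big)=u,\qquad\lambda\Sigma=\lambda S+(1+A)|u|^2,\qquad\beta=b.\tag{3.8}
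$$

*Step 2: from plans to equilibria.* Let $\pi$ be an equilibrium plan, let $x\ne0$, and let $s$ minimize $f_\pi(x,\cdot)$. If $\gamma_{x,s}$ vanished at $t_\pi(\sigma)$ with $\sigma<s$, we would have $f_\pi(x,\sigma)=\frac\sigma2|p(x,s)|^2+\frac12\int_0^\sigma b<f_\pi(x,s)$. Hence $\tau(\gamma_{x,s})=t_\pi(s)$.

It follows that $Q=Q_\pi$ has finite potential, that $\pi^Q=\pi$, and that (3.8) holds. By (3.6) and Jensen's inequality, every curve from $x$ with finite cost satisfies $F(\gamma,Q)\ge f_\pi(x,s(\gamma))$, with equality for $\gamma_{x,s}$. Thus $\gamma_{x,s}$ is a best response and $Q$ is an equilibrium. Formula (3.7) gives $\mathcal J(Q)=2K(\pi)$, and the identity $\pi^Q=\pi$ gives injectivity.

*Step 3: from equilibria to plans.* Let $Q$ be an equilibrium, and set $\pi=\pi^Q$ and $\bar w=p+u$. Take an optimal $\gamma$, with $x=\gamma(0)$ and $s=s(\gamma)$. The curve $(1-\varepsilon)\gamma+\varepsilon\gamma_{x,s}$ stays in $\overline\Omega$ and vanishes at $t(s)$. Stopping it at its first zero can only decrease the integral in (3.6). Optimality of $\gamma$ therefore gives

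$$
\int_0^s(w-U)\cdot(w-\bar w)\le0.
$$

We also have $\int_0^s(\bar w-u)\cdot(w-\bar w)=p\cdot\int_0^s(w-\bar w)=0$, and $U-u=\frac\lambda A\int_{\{s>\sigma\}}(w-\bar w)\,dQ$. Subtracting and integrating with respect to $Q$, we find

$$
\int\!\!\int_0^s|w-\bar w|^2d\sigma\,dQ\le\int_0^\infty\frac\lambda A\Big|\int_{\{s>\sigma\}}(w-\bar w)\,dQ\Big|^2d\sigma\le\frac\lambda{1+\lambda}\int\!\!\int_0^s|w-\bar w|^2d\sigma\,dQ.
$$

Hence $w=\bar w$. So $Q=Q_\pi$, (3.8) holds, and $F(\gamma,Q)=f_\pi(x,s)$ almost everywhere. For any $s'>0$, the curve $\gamma_{x,s'}$ stopped at its first zero costs at most $f_\pi(x,s')$. Therefore $\pi$ is an equilibrium plan. ∎

**Remark 3.5.** An equilibrium is thus determined by the joint law of $(\gamma(0),\tau(\gamma))$. Any failure of uniqueness concerns who leaves when.

### 3.3 Critical plans

Let $g_\pi$ be defined as $f_\pi$ in (3.4), with $b$ replaced by $1+2\lambda n$. For all plans $\pi$ and $\pi'$,

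$$
E(y_\pi,\pi')=K(\pi)+\int g_\pi\,d(\pi'-\pi)+\frac\lambda2\int_0^\infty(n_{\pi'}-n_\pi)^2.\tag{3.9}
$$

Convex variations of $\pi$ thus involve $g_\pi$ rather than $f_\pi$. By (3.3), the two costs agree when $\Theta=0$, and we obtain this condition by also varying the clock.

For $\zeta\in\mathcal C_c((0,\infty))$, set $Z(s)=\int_0^s\zeta$. Let $\Phi_\varepsilon(\pi;\pi',\zeta)$ be the image of $(1-\varepsilon)\pi+\varepsilon\pi'$ under $(x,s)\mapsto(x,s+\varepsilon Z(s))$, and let

$$
D(\pi;\pi',\zeta)=\int g_\pi\,d(\pi'-\pi)-\frac12\int_0^\infty\zeta\,\Theta_\pi.
$$

**Definition 3.6.** A plan $\pi$ is *critical* if $D(\pi;\pi',\zeta)\ge0$ for all $\pi'$ and $\zeta$.

**Lemma 3.7.** *There exist $\varepsilon_0,C>0$, depending only on $\lambda$ and on upper bounds for $K(\pi)$, $K(\pi')$, and $\|\zeta\|_\infty$, such that*

$$
K(\Phi_\varepsilon(\pi;\pi',\zeta))\le K(\pi)+\varepsilon D(\pi;\pi',\zeta)+C\varepsilon^2\quad\text{for }0\le\varepsilon\le\varepsilon_0.
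$$

*Moreover, $D(\cdot\,;\pi',\zeta)$ is upper semicontinuous on sublevel sets of $K$.*

*Proof.* Let $\pi_\varepsilon=(1-\varepsilon)\pi+\varepsilon\pi'$ and $n_\varepsilon=n_{\pi_\varepsilon}$. Define $\tilde y$ by $\tilde y(s+\varepsilon Z(s))=y_\pi(s)$. Then

$$
E(\tilde y,\Phi_\varepsilon)=\frac1{2\lambda}\int_0^\infty\frac{|u|^2}{1+\varepsilon\zeta}+\int\frac{|x-y_\pi(s)|^2}{2(s+\varepsilon Z(s))}\,d\pi_\varepsilon+\frac12\int_0^\infty(n_\varepsilon+\lambda n_\varepsilon^2)(1+\varepsilon\zeta).
$$

Since $\int|p|^2Z\,d\pi=\int\zeta S$, the derivative of this expression at $\varepsilon=0$ is $D$. Its second derivative is bounded, by (3.2) and $|Z(s)|\le s\|\zeta\|_\infty$.

Now let $\pi_k\to\pi$ in a sublevel set. By Lemma 3.3, $g_{\pi_k}\to g_\pi$ locally uniformly, and we have $0\le g_{\pi_k}\le C(1+s+|x|^2/s)$. Hence $\int g_{\pi_k}d\pi'\to\int g_\pi\,d\pi'$ and $\liminf\int g_{\pi_k}d\pi_k\ge\int g_\pi\,d\pi$. Finally, $\Theta_{\pi_k}\to\Theta_\pi$ almost everywhere and boundedly on the support of $\zeta$. ∎

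**Corollary 3.8.** *A plan is critical if and only if it is an equilibrium plan with $\Theta=0$. Minimizers of $K$ exist and are critical, and $\min\mathcal J=2\min K$.*

*Proof.* If $\pi$ is critical, taking $\pi'=\pi$ gives $\Theta=0$, so $f_\pi=g_\pi$. For a rational $s'>0$, let $\pi'$ be obtained by replacing $s$ with $s'$ on the set $\{g_\pi(x,s')<g_\pi(x,s)\}$. The inequality $D(\pi;\pi',0)\ge0$ shows that this set is negligible. Hence $\pi$ is an equilibrium plan. The converse is immediate. The other assertions follow from Lemmas 3.3 and 3.7 and Proposition 3.4. ∎

## 4 Application to the mean field game model

### 4.1 Weak interactions and bounded densities

Our first result needs no symmetry. Its proof uses a comparison argument of the kind found in monotone comparative statics [17].

**Theorem 4.1.** *There exists $c_d>0$, depending only on $d$, with the following property. If (H1) and (H2) hold and $m_0$ has a density $\rho$ with $\lambda R^d\|\rho\|_\infty\le c_d$, then the equilibrium is unique.*

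*Proof.* Set $\Lambda=R^d\|\rho\|_\infty$. Since $\Lambda\ge1/|B_1|$, choosing $c_d$ small makes $\lambda$ small. Constants in this proof depend only on $d$.

*Step 1: a priori bounds.* Let $\pi$ be an equilibrium plan. From (3.5) and $|u|^2\le\lambda^2S$, we get

$$
|p|^2\le4|u(s)|^2+2b(s)\le2(1+\lambda)+(2\lambda+6\lambda^2)S(s).
$$

The function $S$ is finite and nonincreasing on $(0,\infty)$. Integrating over $\{s>\sigma\}$ therefore gives $S\le3$ for small $\lambda$. With $Y(\sigma)=y(\sigma)/\sigma$, it follows that $|u|+|Y|+|b-1|\le C\lambda$. The two inequalities in (3.5) now yield $\big||p|-1\big|\le C\lambda$, and so

$$
\tfrac34\le|x|/s\le\tfrac54\qquad\pi\text{-a.e.}\tag{4.1}
$$

*Step 2: comparison along rays.* Let $\hat\pi$ be a second equilibrium plan, and set $\delta=\sup(|u-\hat u|+|b-\hat b|)$. Then $|Y-\hat Y|\le\delta$. Let $(x,s)$ and $(\theta x,\hat s)$ be optimal for $f_\pi$ and $f_{\hat\pi}$ respectively, both satisfying (4.1), with $\theta\ge1$ and $\hat s<s$. For $\sigma\in[\hat s,s]$ we have $\frac34\le|x|/\sigma\le\theta|x|/\sigma\le\frac54$, so (3.4) gives

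$$
2\,\partial_\sigma f_{\hat\pi}(\theta x,\sigma)-2\,\partial_\sigma f_\pi(x,\sigma)\le C\delta-(\theta-1).
$$

By optimality, the left-hand side has a nonnegative integral over $[\hat s,s]$. Hence $\theta\le1+C\delta$.

Glue $\pi$ and $\hat\pi$ along $x$ into a law $\varpi$ of $(x,s,\hat s)$, and fix $\sigma>0$. Outside a negligible set, the initial points of triples with $\hat s\le\sigma<s$ satisfy $|x|\le\frac54\sigma$. By the previous paragraph, they meet each ray from the origin in a set of diameter at most $C\delta\sigma$. The same holds with $s$ and $\hat s$ exchanged. Let $\Delta_\sigma$ be the event that exactly one of $s$ and $\hat s$ exceeds $\sigma$. Polar coordinates and (4.1) give

$$
\varpi(\Delta_\sigma)\le C\Lambda\delta\,(\sigma/R)^d\,\mathbf 1_{\{\sigma\le2R\}}.\tag{4.2}
$$

*Step 3: contraction.* Since $|Y'(\sigma)|\le C/\sigma$, we have $|p(x,s)-\hat p(x,\hat s)|\le\delta+C|\log s-\log\hat s|$. Moreover,

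$$
\int|\log s-\log\hat s|\,d\varpi=\int_0^\infty\varpi(\Delta_\sigma)\frac{d\sigma}\sigma\le C\Lambda\delta.
$$

Thus $|n-\hat n|+|S-\hat S|+|u-\hat u|/\lambda\le C\Lambda\delta$, and (3.3) gives $\delta\le C\lambda\Lambda\delta$. For small $c_d$ this forces $\delta=0$, and then $s=\hat s$ almost everywhere by (4.2). Proposition 3.4 concludes the proof. ∎

### 4.2 Uniqueness up to the threshold

Assume (H3), and let $a(q)$, $q\in(0,1)$, be the nondecreasing quantile function of $\mu$. Define

$$
s(q)=\frac{a(q)}{\sqrt{1+2\lambda(1-q)}}.
$$

Let $\pi_0$ be the law of $(a(q)\omega,s(q))$ under $dq\otimes\nu$, and let $Q_0=Q_{\pi_0}$. The function $s$ is strictly increasing, so $q(\sigma)=|\{q\mid s(q)\le\sigma\}|$ satisfies $q(s(q))=q$.

**Lemma 4.2.** *Assume (H1)–(H3). The plan $\pi_0$ is critical, satisfies $y_{\pi_0}=0$, and minimizes $E(0,\cdot)$. If $\mu$ has no atoms, it is the only equilibrium plan with $y_\pi=0$.*

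*Proof.* Since $\nu$ is even, $y=0$ solves (3.1). We have $n=1-q(\sigma)$ and $S=\int_{q(\sigma)}^1(1+2\lambda(1-q))\,dq=nA$, so $\Theta=0$. For $|x|=a(q)$,

$$
2\sigma^2\,\partial_\sigma f_{\pi_0}(x,\sigma)=\sigma^2\big(1+2\lambda(1-q(\sigma))\big)-a(q)^2.
$$

Let $\sigma>s(q)$. Every $q'\ge q$ with $s(q')\le\sigma$ satisfies $\sigma^2(1+2\lambda(1-q'))\ge a(q')^2\ge a(q)^2$. Taking the supremum of such $q'$ shows that the derivative is nonnegative. In the same way, it is nonpositive for $\sigma<s(q)$. Hence $\pi_0$ is critical, and it minimizes $E(0,\cdot)$ by (3.9).

Let $\pi$ be an equilibrium plan with $y_\pi=0$. Then $b=A+\lambda S/A$, and (3.5) reads $b(s-)\le|p|^2\le b(s)$. Suppose that $\pi(s=\sigma)=m>0$, and let the indices $-$ and $+$ denote limits at $\sigma$. Then $A_-=A_++\lambda m$ and $S_-\ge S_++mb_-$, so

$$
A_+b_-=A_-^2+\lambda S_--\lambda mb_-\ge A_-^2+\lambda S_+>A_+b_+.
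$$

This contradicts $b_-\le b_+$. Hence $n$ and $S$ are continuous, $|p|^2=b(s)$, and $dS=b\,dn$. It follows that $d(S/A)=dn$. Both $S$ and $n$ vanish at infinity, so $\Theta=0$.

By (3.9), $\pi$ also minimizes $E(0,\cdot)$, and (3.9) applied at $\pi_0$ then gives $n_\pi=n_{\pi_0}$. Since $|x|=s\sqrt{1+2\lambda n(s)}$ almost everywhere, $(|x|,s)$ has the same law under $\pi$ and $\pi_0$. If $\mu$ has no atoms, this law makes $s$ a function of $|x|$, and so $\pi=\pi_0$. ∎

It remains to decide when equilibria with $y_\pi\ne0$ exist. The next inequality is the main tool. Its constant does not depend on $W$, which lets us use it without any quantitative information on $b$.

**Lemma 4.3.** *Let $\varphi$ and $W$ be Lipschitz functions on $[r_0,r_1]$. For $a\in\mathbb R$, let $r(a)$ be a measurably chosen minimizer in*

$$
V(a)=\min_{r\in[r_0,r_1]}\Big\{\frac r2a^2-a\varphi(r)+W(r)\Big\}.
$$

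*Then $\varphi(r(a))\ge\varphi(r(-a))$ for $a>0$, and*

$$
I:=\int_0^\infty\big[\varphi(r(a))-\varphi(r(-a))\big]\,da\le2\int_{r_0}^{r_1}|\varphi'|^2.
$$

*Proof.* The first assertion follows by adding the optimality inequalities at $a$ and $-a$.

Subtracting the parabola indexed by $r_0$, we may assume that $r_0=0$ and $\varphi(0)=W(0)=0$. Then $V\le0$, and $r(a)=0$ and $V(a)=0$ for large $|a|$. The function $V$ is Lipschitz, with $V'(a)=r(a)a-\varphi(r(a))$ almost everywhere. For $t>0$, set $l_\pm(t)=|\{a>0\mid r(\pm a)\ge t\}|$. By Fubini's theorem,

$$
I=\int_0^{r_1}\varphi'\,(l_+-l_-).\tag{4.3}
$$

On the other hand, the integral of $a$ over a subset of $\mathbb R_+$ of measure $l$ is at least $l^2/2$. Integrating $\operatorname{sign}(a)V'(a)$ therefore gives

$$
I=\int_{\mathbb R}|a|\,r(a)\,da+2V(0)\ge\frac12\int_0^{r_1}(l_+^2+l_-^2)+2V(0).\tag{4.4}
$$

We now bound $V(0)$ from below. For $t>0$, let $e(t)$ be the value at $0$ of the concave envelope of $V_t(a)=V(a)-ta^2/2$. Explicitly,

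$$
e(t)=\sup_{\alpha,\beta\ge0}\Big\{\frac{\beta V(-\alpha)+\alpha V(\beta)}{\alpha+\beta}-\frac t2\alpha\beta\Big\},
$$

where the quotient is $V(0)$ if $\alpha=\beta=0$. The function $e$ is convex. We have $e(0+)=0$, because $V$ is nonpositive with compact support, and $e(r_1)=V(0)$, because $V_{r_1}$ is concave.

Since $V_t$ tends to $-\infty$ superlinearly, the supremum is attained at a pair $(\alpha,\beta)$ for which some affine function lies above $V_t$ and touches it at $-\alpha$ and $\beta$. Wherever $e$ is differentiable, $e'(t)=-\alpha\beta/2$.

Suppose that $r(a)<t$ for some $a\in(-\alpha,\beta)$. The parabola

$$
a'\mapsto\tfrac12(r(a)-t)a'^2-a'\varphi(r(a))+W(r(a))
$$

is strictly concave and lies above $V_t$. It is thus at least the affine function at $-\alpha$ and $\beta$, and strictly larger at $a$. This is impossible, since its value at $a$ is $V_t(a)$. Hence $\alpha\le l_-(t)$ and $\beta\le l_+(t)$, and

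$$
2V(0)=2\int_0^{r_1}e'\ge-\int_0^{r_1}l_+l_-.
$$

Combining this with (4.3) and (4.4), we get

$$
\tfrac12\|l_+-l_-\|_{L^2}^2\le I\le\|\varphi'\|_{L^2}\|l_+-l_-\|_{L^2}.
$$

Thus $\|l_+-l_-\|_{L^2}\le2\|\varphi'\|_{L^2}$, and the result follows. ∎

**Theorem 4.4.** *Assume (H1)–(H3) and $0<\lambda\le\lambda_*$. Then $Q_0$ is the only equilibrium.*

*Proof.* Let $\pi$ be an equilibrium plan and $y=y_\pi$. Introduce the time inversion $\check y(r)=r\,y(1/r)$. We have $|y'-y/s|^2=|y'|^2-(|y|^2/s)'$, and $|y|^2/s$ vanishes at $0$ and at infinity. Hence

$$
\int_0^\infty|\check y'|^2dr=\int_0^\infty\Big|y'-\frac ys\Big|^2ds=\|y\|^2.\tag{4.5}
$$

Multiplying (3.1) by $y'$ and integrating gives

$$
\frac{\|y\|^2}\lambda+\int\frac{|y(s)|^2}s\,d\pi=\int\frac{x\cdot y(s)}s\,d\pi.\tag{4.6}
$$

For $x\ne0$, the minimizers of $f_\pi(x,\cdot)$ exist and lie in a compact subset of $(0,\infty)$, locally uniformly in $x$. Choose measurably a minimizer $s_x$ for which $x\cdot y(s)/s$ is largest.

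Fix $\omega\in\mathbb S^{d-1}$, and set $\varphi_\omega=\omega\cdot\check y$ and $r_\omega(a)=1/s_{a\omega}$. We have

$$
f_\pi(a\omega,1/r)=\frac r2a^2-a\varphi_\omega(r)+W(r),
$$

where $\varphi_\omega$ and $W(r)=f_\pi(0,1/r)$ are locally Lipschitz on $(0,\infty)$. Apply Lemma 4.3 on a compact interval containing $r_\omega(a)$ for all $\varepsilon\le|a|\le R$, keeping this selection for these values of $a$. Since the integrand is nonnegative, letting $\varepsilon\to0$ yields

$$
\int_0^R\big[\varphi_\omega(r_\omega(a))-\varphi_\omega(r_\omega(-a))\big]\,da\le2\int_0^\infty(\omega\cdot\check y')^2.
$$

Using the evenness of $\nu$, the bound $a\,d\mu\le M\,da$, and (4.5), we see that the right-hand side of (4.6) is at most

$$
\frac12\iint a\big[\varphi_\omega(r_\omega(a))-\varphi_\omega(r_\omega(-a))\big]\,d\mu\,d\nu\le M\int\!\!\int_0^\infty(\omega\cdot\check y')^2dr\,d\nu\le\kappa M\|y\|^2.
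$$

As $\kappa M\le1/\lambda$, it follows that $y(s)=0$ for $\pi$-almost every $(x,s)$. The right-hand side of (4.6) then vanishes, so $y=0$. Since $M<\infty$, the measure $\mu$ has no atoms, and Lemma 4.2 gives $\pi=\pi_0$. ∎

### 4.3 Infinitely many equilibria beyond the threshold

Let $\iota\pi$ be the image of $\pi$ under $(x,s)\mapsto(-x,s)$. Then

$$
y_{\iota\pi}=-y_\pi,\qquad K(\iota\pi)=K(\pi),\qquad D(\iota\pi;\iota\pi',\zeta)=D(\pi;\pi',\zeta).
$$

We first show that, beyond the threshold, $K$ can be lowered in arbitrarily many independent ways. Each consists in giving priority to one side of the target during a short time window.

**Lemma 4.5.** *Assume (H1)–(H3) and $\lambda>\lambda_*$. For every $k\ge1$ and $\varrho>0$, there exist $\eta>0$ and a continuous map $\mathbb S^{k-1}\ni\theta\mapsto\pi_\theta\in\Pi$ such that*

$$
\pi_{-\theta}=\iota\pi_\theta,\qquad\operatorname{dist}(\pi_\theta,\pi_0)<\varrho,\qquad K(\pi_\theta)\le K(\pi_0)-\eta.
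$$

*Proof.* The set of points where $a$ is differentiable with $a'<\lambda\kappa a$ has positive measure. Otherwise, monotonicity would give $\log a(q')-\log a(q)\ge\lambda\kappa(q'-q)$ for all $q<q'$, and hence $M\le1/(\lambda\kappa)$. Choose distinct points $q_1,\dots,q_k$ in this set.

Let $\xi$ be a unit eigenvector of $\int\omega\otimes\omega\,d\nu$ for the eigenvalue $\kappa$, and write $c=\xi\cdot\omega$. Fix $\psi\in\mathcal C_c^1((-1,1))$ with $|\psi'|\le\frac12$ and $\psi>0$ on $[-\frac12,\frac12]$. For small $\delta>0$, set

$$
\phi(q)=\delta\sum_{i=1}^k\theta_i\,\psi\Big(\frac{q-q_i}\delta\Big).
$$

Let $\pi_\theta$ be the image of $(1+c\phi'(q))\,dq\,d\nu(\omega)$ under $(q,\omega)\mapsto\big(a(q+c\phi(q))\,\omega,\ s(q)\big)$.

Its first marginal is $m_0$, because $q\mapsto q+c\phi(q)$ is an increasing diffeomorphism of $(0,1)$. Its second marginal is that of $\pi_0$, because $\int c\,d\nu=0$. Changing $\omega$ into $-\omega$ gives $\pi_{-\theta}=\iota\pi_\theta$. Continuity in $\theta$ follows by dominated convergence, since $a$ has at most countably many discontinuities. Finally, $\pi_\theta-\pi_0$ has total variation $O(\delta)$. Here and below, estimates are uniform in $\theta$.

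To estimate $K(\pi_\theta)$, define the Lipschitz functions

$$
G_1(q)=\int\omega\int_q^{q+c\phi(q)}a(q')\,dq'\,d\nu,\qquad G_2(q)=\int\!\!\int_q^{q+c\phi(q)}a(q')^2\,dq'\,d\nu.
$$

They vanish outside the intervals $I_i=[q_i-\delta,q_i+\delta]$. On $I_i$, the differentiability of $a$ at $q_i$ gives $G_1=\kappa a(q_i)\phi\,\xi+o(\delta)$ and $G_2=\kappa a(q_i)a'(q_i)\phi^2+o(\delta^2)$. Hence

$$
G_2-\lambda|G_1|^2=-\kappa a(q_i)\big(\lambda\kappa a(q_i)-a'(q_i)\big)\phi^2+o(\delta^2)\quad\text{on }I_i.\tag{4.7}
$$

We test $E(\cdot,\pi_\theta)$ with $y(\sigma)=\sigma Y(\sigma)$, where $Y(\sigma)=\lambda\int_\sigma^\infty G_1(q(t))\,t^{-2}dt$. For locally Lipschitz $\chi$, Fubini's theorem gives $\int_0^1\chi(s(q))G_j'(q)\,dq=-\int_0^\infty\chi'(\sigma)G_j(q(\sigma))\,d\sigma$. Together with (4.5), this yields

$$
\int\frac{|x|^2}{2s}\,d(\pi_\theta-\pi_0)=\int_0^\infty\frac{G_2(q(\sigma))}{2\sigma^2}d\sigma,\qquad\int x\cdot Y(s)\,d\pi_\theta=\frac{\|y\|^2}\lambda=\lambda\int_0^\infty\frac{|G_1(q(\sigma))|^2}{\sigma^2}d\sigma.
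$$

Therefore

$$
E(y,\pi_\theta)-K(\pi_0)=\int_0^\infty\frac{(G_2-\lambda|G_1|^2)(q(\sigma))}{2\sigma^2}\,d\sigma+\frac12\int s|Y(s)|^2d\pi_\theta.
$$

The set $\{\sigma\mid q(\sigma)\in I_i\}$ lies in $[s(q_i-2\delta),s(q_i+2\delta)]$, an interval of length $O(\delta)$ around $s(q_i)>0$. Thus $|Y|=O(\delta^2)$, and the last term is $O(\delta^4)$.

Since $s'(q_i)>0$, the interval $[s(q_i-\delta/2),s(q_i+\delta/2)]$ has length at least a positive multiple of $\delta$. On it, $\phi(q(\sigma))^2$ is at least a positive multiple of $\delta^2\theta_i^2$. By (4.7), the first term is at most $-c_0\delta^3+o(\delta^3)$ for some $c_0>0$. It suffices to take $\delta$ small. ∎

Let $\Pi_0=\{\pi\in\Pi\mid K(\pi)\le K(\pi_0)\}$. This set is compact and invariant under $\iota$.

**Lemma 4.6.** *Let $\mathcal Z\subset\Pi_0$ be compact, invariant under $\iota$, and free of critical plans, and let $\varrho>0$. There exist $\eta>0$ and a continuous map $T\colon\Pi_0\to\Pi_0$ commuting with $\iota$ such that $\operatorname{dist}(T\pi,\pi)\le\varrho/2$ and $K(T\pi)\le K(\pi)$ on $\Pi_0$, and $K(T\pi)\le K(\pi)-\eta$ on $\mathcal Z$.*

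*Proof.* By Lemma 3.7 and compactness, there are $\eta_0>0$, open subsets $O_1,\dots,O_m$ of $\Pi_0$ covering $\mathcal Z$, and pairs $(\pi_i',\zeta_i)$ such that $D(\cdot\,;\pi_i',\zeta_i)\le-\eta_0$ on $O_i$. Add $O_0=\Pi_0\setminus\mathcal Z$, with the pair $(\pi_0,0)$. Take a continuous partition of unity $(\chi_i)$ with $\operatorname{spt}\chi_i\subset O_i$, and set

$$
\pi'(\pi)=\frac12\sum_i\big(\chi_i(\pi)\,\pi_i'+\chi_i(\iota\pi)\,\iota\pi_i'\big),\qquad\zeta(\pi)=\frac12\sum_i\big(\chi_i(\pi)+\chi_i(\iota\pi)\big)\zeta_i.
$$

The function $D$ is affine in $(\pi',\zeta)$. Hence $D(\pi;\pi'(\pi),\zeta(\pi))\le-\eta_0$ on the set $O=\Pi_0\setminus(\operatorname{spt}\chi_0\cup\iota\operatorname{spt}\chi_0)$, which is an invariant open neighborhood of $\mathcal Z$.

Let $\chi\colon\Pi_0\to[0,1]$ be continuous and invariant, equal to $1$ on $\mathcal Z$ and to $0$ outside $O$. Define

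$$
T\pi=\Phi_{\varepsilon\chi(\pi)}(\pi;\pi'(\pi),\zeta(\pi)).
$$

Both $K(\pi'(\pi))\le E(0,\pi'(\pi))$ and $\|\zeta(\pi)\|_\infty$ are bounded on $\Pi_0$. For small $\varepsilon$, Lemma 3.7 therefore gives $K(T\pi)\le K(\pi)-\varepsilon\chi(\pi)\eta_0/2$. The map $T$ commutes with $\iota$ and is jointly continuous in $(\varepsilon,\pi)$, so it converges uniformly to the identity as $\varepsilon\to0$. ∎

**Theorem 4.7.** *Assume (H1)–(H3) and $\lambda>\lambda_*$. Then $Q_0$ is the limit of a sequence of equilibria different from $Q_0$. There are infinitely many equilibria even after identifying those related by an orthogonal transformation. If $\mu$ has no atoms, $Q_0$ is the only equilibrium invariant under $\gamma\mapsto-\gamma$.*

*Proof.* Suppose that, for some $\varrho>0$, no critical plan $\pi\in\Pi_0$ satisfies $0<\operatorname{dist}(\pi,\pi_0)\le2\varrho$. Let $T_1$ and $\eta_1$ be given by Lemma 4.6 for

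$$
\mathcal Z_1=\{\pi\in\Pi_0\mid\varrho\le\operatorname{dist}(\pi,\pi_0)\le2\varrho\}.
$$

On the compact set $\Pi_1=\{K\le K(\pi_0)-\eta_1\}$ we have $y_\pi\ne0$, because $\pi_0$ minimizes $E(0,\cdot)$. By Lemma 3.3, there are times $\sigma_1,\dots,\sigma_m$ such that the continuous map

$$
P(\pi)=(y_\pi(\sigma_1),\dots,y_\pi(\sigma_m))\in\mathbb R^{md}
$$

does not vanish on $\Pi_1$. It satisfies $P(\iota\pi)=-P(\pi)$.

Take $\pi_\theta$ and $\eta$ from Lemma 4.5 with $k=md+1$. Let $T_2$ and $\eta_2$ be given by Lemma 4.6 for

$$
\mathcal Z_2=\{\pi\in\Pi_0\mid\operatorname{dist}(\pi,\pi_0)\le2\varrho,\ K(\pi)\le K(\pi_0)-\eta\}.
$$

Set $T=T_2\circ T_1$, and fix an integer $N>K(\pi_0)/\eta_2$.

Whenever $\operatorname{dist}(T^j\pi_\theta,\pi_0)<\varrho$, the plan $T_1T^j\pi_\theta$ lies in $\mathcal Z_2$, so the next iteration lowers $K$ by at least $\eta_2$. Since $K\ge0$, there is a first $j<N$ with $\operatorname{dist}(T^j\pi_\theta,\pi_0)\ge\varrho$. As $T$ moves plans by at most $\varrho$, we have $T^j\pi_\theta\in\mathcal Z_1$, and hence $T^N\pi_\theta\in\Pi_1$.

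Thus $\theta\mapsto P(T^N\pi_\theta)$ is a continuous odd map from $\mathbb S^{md}$ to $\mathbb R^{md}\setminus\{0\}$. The Borsuk–Ulam theorem [2] states that no such map exists.

Consequently, there are critical plans $\pi_j\in\Pi_0\setminus\{\pi_0\}$ converging to $\pi_0$. The first assertion follows from Corollary 3.8, Proposition 3.4, and Lemma 3.3. An orthogonal map relating two equilibria preserves $m_0$, so it fixes $\pi_0$ and preserves the distance to $\pi_0$. Since $\operatorname{dist}(\pi_j,\pi_0)$ takes infinitely many values, the second assertion follows. Finally, the plan of an invariant equilibrium satisfies $y_\pi=-y_\pi$, so Lemma 4.2 gives the last assertion. ∎

### 4.4 Finitely supported distributions

Atoms produce a second kind of multiplicity, which needs no symmetry. When a group of positive mass leaves, the velocities of the remaining agents jump, and this penalizes a member of the group who stays behind. The group can then agree on any exit time in some interval.

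If $\pi(s<\theta)=0$, then $u$, $S$, and $b$ take constant values $u_0$, $S_0$, and $b_0$ on $(0,\theta)$. Setting $v_\pi=(|u_0|^2+b_0)^{1/2}$, we have

$$
f_\pi(x,s)=\frac{|x|^2}{2s}-x\cdot u_0+\frac{v_\pi^2}2s\qquad\text{for }0<s\le\theta.\tag{4.8}
$$

**Lemma 4.8.** *Assume (H1) and (H2), and suppose that $\operatorname{spt}m_0$ is finite and not contained in a half-line from the origin. Let $\pi$ minimize $K$. For each $x\in\operatorname{spt}m_0$, the function $f_\pi(x,\cdot)$ has a unique minimizer $s_x$. If $s_x$ equals the first exit time $\sigma_\pi=\min_{x'}s_{x'}$, then $|x|>v_\pi\sigma_\pi$.*

*Proof.* By Corollary 3.8, $Q=Q_\pi$ minimizes $\mathcal J$. We exploit the lack of convexity observed in [13, Remark 3.7]. Let $Q_x$ be the conditional law of $Q$ given $\gamma(0)=x$, and let $\gamma$ be any best response from $x$. The first variation of $\mathcal J$ in the admissible direction $\delta_\gamma-Q_x$ vanishes. The second variation is therefore nonnegative:

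$$
\mathcal H(Q_x,Q_x)-2\mathcal H(\delta_\gamma,Q_x)\ge0.
$$

Integrating with respect to $Q_x$ gives $\mathcal H(Q_x,Q_x)=0$, and then $\mathcal H(\delta_\gamma,Q_x)=0$.

Two best responses from $x$ with zero interaction coincide until one of them exits, so they are equal. Thus $Q_x=\delta_\gamma$, and the best response is unique. Step 2 in the proof of Proposition 3.4 now gives the uniqueness of $s_x$.

Next, $\Theta=0$ gives $S_0+|u_0|^2/\lambda=1+\lambda$. Together with $|u_0|^2\le\lambda^2S_0$, this implies $|u_0|\le\lambda$, with equality only if $p$ is $\pi$-almost everywhere constant. In that case $y'=\lambda np$, and every atom $x=sp+y(s)$ is a positive multiple of $p$, which is excluded. Hence $|u_0|<\lambda$.

Let $x$ be an atom of mass $m$ with $s_x=\sigma_\pi$, and write $p=p(x,\sigma_\pi)$. By (3.5), $|p|^2+2p\cdot u_0\ge1+2\lambda$, so $|p|>1$.

Let $\pi^\varepsilon$ be obtained by moving this atom to the time $\sigma_\pi-\varepsilon$. Let $z\in\mathcal Y$ satisfy $z'=-\lambda mp\,\mathbf 1_{(\sigma_\pi-\varepsilon,\sigma_\pi)}$. By (3.9) and $f_\pi=g_\pi$,

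$$
E(y,\pi^\varepsilon)-K(\pi)=-\varepsilon m\,\partial_sf_\pi(x,\sigma_\pi-)+\tfrac12\varepsilon\lambda m^2+O(\varepsilon^2).
$$

The function $z$ vanishes at $\sigma_\pi-\varepsilon$ and equals $-\varepsilon\lambda mp$ at the exit times of all other atoms. Therefore

$$
\begin{aligned}
E(y+z,\pi^\varepsilon)-E(y,\pi^\varepsilon)&=\varepsilon\big(-mp\cdot u_0+\tfrac12\lambda m^2|p|^2\big)+\varepsilon mp\cdot(u_0-\lambda mp)+O(\varepsilon^2)\\
&=-\tfrac12\varepsilon\lambda m^2|p|^2+O(\varepsilon^2).
\end{aligned}
$$

The sum of these two differences is nonnegative by minimality. Hence $\partial_sf_\pi(x,\sigma_\pi-)\le-\frac12\lambda m(|p|^2-1)<0$, which is the desired inequality by (4.8). ∎

**Theorem 4.9.** *Assume (H1) and (H2), and suppose that $\operatorname{spt}m_0$ is finite and not contained in a half-line from the origin. For every $\lambda>0$, there exists $\varepsilon>0$ such that every number in $[\min\mathcal J,\min\mathcal J+\varepsilon]$ is the value of $\mathcal J$ at an equilibrium.*

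*Proof.* For $\theta>0$, let

$$
k(\theta)=\min\{K(\pi)\mid\pi\in\Pi,\ \pi(s<\theta)=0\}.
$$

The minimum exists by Lemma 3.3. Dilating time gives $k(\theta)\le k(\theta')\le(\theta'/\theta)k(\theta)$ for $\theta<\theta'$, so $k$ is continuous.

Let $\theta_*$ be the supremum of $\sigma_\pi$ over the minimizers of $K$, which is finite by (3.2). Then $k(\theta_*)=\min K$, and $k(\theta)>\min K$ for $\theta>\theta_*$. By Proposition 3.4, it suffices to prove that the minimizers defining $k(\theta)$ are equilibrium plans for all $\theta>\theta_*$ close enough to $\theta_*$.

Otherwise, there are $\theta_j\downarrow\theta_*$ and corresponding minimizers $\pi_j$ that are not equilibrium plans. Up to a subsequence, $\pi_j\to\pi$, where $\pi$ minimizes $K$ and satisfies $\pi(s<\theta_*)=0$. Thus $\sigma_\pi=\theta_*$. Since $|p|\le2R/\theta_*$ almost everywhere for all these plans, Lemma 3.3 shows that the coefficients in (4.8) converge and that $f_{\pi_j}\to f_\pi$ pointwise.

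Repeat the proof of Corollary 3.8 with $\zeta$ supported in $(\theta_j,\infty)$ and with $s'\ge\theta_j$. We obtain $\Theta_{\pi_j}=0$ on $(\theta_j,\infty)$, so $f_{\pi_j}-g_{\pi_j}$ is constant for $s\ge\theta_j$. We also obtain that $\pi_j$ is concentrated on minimizers of $g_{\pi_j}(x,\cdot)$, and hence of $f_{\pi_j}(x,\cdot)$, over $[\theta_j,\infty)$. It remains to exclude profitable deviations to $s<\theta_j$ for each of the finitely many atoms $x$.

*Case 1: $s_x=\theta_*$.* By Lemma 4.8, $|x|>v_{\pi_j}\theta_j$ for large $j$. By (4.8), $f_{\pi_j}(x,\cdot)$ is then decreasing on $(0,\theta_j]$.

*Case 2: $s_x>\theta_*$.* By (4.8) and the uniqueness of $s_x$,

$$
\lim_j\ \min_{(0,\theta_j]}f_{\pi_j}(x,\cdot)=\min_{(0,\theta_*]}f_\pi(x,\cdot)>f_\pi(x,s_x)=\lim_jf_{\pi_j}(x,s_x),
$$

and $s_x>\theta_j$ for large $j$.

In both cases, no such deviation is profitable for large $j$. Hence $\pi_j$ is an equilibrium plan, a contradiction. ∎

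**Remark 4.10.** Equilibria are the critical points of $\mathcal J$ in the sense of [13, Section 3.2]. Theorem 4.9 thus shows that the conclusion of Sard's theorem fails for this potential, although $\mathcal J$ is quadratic in $Q$.

## 5 Illustration

For a radial density $\rho$, we have $\kappa=1/d$, and the density of $\log|x|$ is $d\,|B_1|\,|x|^d\rho(x)$. Hence

$$
\lambda_*=\frac1{|B_1|\ \operatorname{ess\,sup}_x|x|^d\rho(x)}.
$$

The following values are obtained from this formula or directly from the definition of $\lambda_*$.

| Initial distribution | Threshold $\lambda_*$ |
|---|---|
| Uniform on $B_R$, in any dimension | $1$ |
| Uniform on $B_R\setminus B_{R_0}$ | $1-(R_0/R)^d$ |
| Radial density with a logarithmic singularity on a sphere of positive radius | $0$ |
| $\frac12(\delta_x+\delta_{-x})$ with $x\neq0$ | $0$ |

In the first two rows, $\lambda_*R^d\|\rho\|_\infty=1/|B_1|$, so the condition of Theorem 4.1 is optimal up to the value of $c_d$. The density in the third row lies in every $L^p$ with $p<\infty$, so the $L^\infty$ norm in that theorem cannot be replaced by any of these norms.

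Finally, let $\lambda\le1$. The uniform distribution on $B_R$ has exactly one equilibrium. By Theorem 4.9, every finitely supported distribution on $B_R\setminus\{0\}$ that is close enough to it has a continuum of equilibria.
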